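# Minimax Estimation of the Central Discriminant Subspace in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, the directions that matter for a decision are those on which the cost-weighted Bayes rule depends. They span the central discriminant subspace, which can be much smaller than the central subspace. When this space is a line, the smoothed maximum score estimator attains the optimal rate $n^{-s/(2s+1)}$ under smoothness $s$. In this article, we determine the minimax exponent for every structural dimension $d$. If the weighted difference of the two class densities is Hölder of order $s>1$ and the decision boundary is regular, the exponent is

$$\min\left\{\frac{s}{2s+1},\ \frac{4s-2}{4s+d+1},\ \frac{s^2}{2s+d}\right\}.$$

It does not depend on the number of predictors, and it is attained without the linearity or constant variance conditions. When the third term is not a minimizer, the upper and lower bounds agree up to a constant factor. The third term is caused by fine oscillations that follow the unknown boundary and displace it without being detectable.

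**Keywords:** dimension reduction, central discriminant subspace, level set, minimax rate, outer product of gradients

## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $\mathbf X\in\mathbb R^p$ by a few linear combinations that carry its information about a response $Y$. The usual target is the central subspace $\mathcal S_{Y|\mathbf X}$, the smallest space $\mathrm{span}(\mathbf B)$ for which

$$Y\perp \mathbf X\mid \mathbf B^\top\mathbf X. \tag{1}$$

Inverse methods, beginning with Li (1991), estimate it under a linearity condition on $\mathbf X$. Forward methods such as the outer product of gradients (Xia et al., 2002) avoid that condition, and root-$n$ estimation is possible given enough smoothness (Ma and Zhu, 2012).

For $Y\in\{-1,1\}$, Shin et al. (2014, 2017) based SDR on cost-weighted classifiers. Let $\eta(\mathbf x)=P(Y=1\mid\mathbf X=\mathbf x)$, and give the classes the weights $w_\pi(1)=1-\pi$ and $w_\pi(-1)=\pi$. The Bayes rule is then $\mathrm{sign}\{\eta(\mathbf x)-\pi\}$. Kang and Shin (2022) obtained a forward method by pooling the gradients of weighted large-margin classifiers over $\pi\in(0,1)$. Their method is exhaustive because the weighted Bayes rules jointly determine $\eta$.

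A decision problem, however, comes with one value of $\pi$. It needs only the following space, introduced for equal costs by Cook and Yin (2001).

**Definition 1 (Central Discriminant Subspace)** *The space $\mathcal S_\pi$ is the smallest $\mathrm{span}(\mathbf B)$, when one exists, such that $\mathrm{sign}\{\eta(\mathbf X)-\pi\}$ is almost surely a function of $\mathbf B^\top\mathbf X$.*

For example, let $Y=\mathrm{sign}\{f(\mathbf B^\top\mathbf X)+\sigma(\mathbf X)\epsilon\}$, where $\sigma>0$ and $\epsilon$ is an independent standard normal variable. The Bayes rule at $\pi=1/2$ depends only on $\mathbf B^\top\mathbf X$, while (1) may allow no reduction at all. The usual large-margin gradients do not isolate $\mathcal S_\pi$. For the logistic loss, the gradient of the population minimizer is the same for every $\pi$. For the hinge loss, the minimizer is the Bayes rule itself, whose gradient vanishes off the boundary.

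The case of a linear boundary is classical. The maximum score estimator (Manski, 1975) converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). Its smoothed version attains $n^{-s/(2s+1)}$, which is optimal (Horowitz, 1992, 1993). Krief (2014) extended the smoothed estimator to partially linear boundaries. Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007) found optimal rates for nonparametric Bayes rules, and Yu et al. (2026) related the dimension of $\mathcal S_{1/2}$ to predictive risk. Qiao (2021) and Chen and Gao (2025) studied integrals over level sets, the latter obtaining the rate $n^{-s/(2s+1)}$ when $s$ is large relative to the dimension. To our knowledge, the optimal rate for $\mathcal S_\pi$ has not been determined for general $d=\dim\mathcal S_\pi$.

In this article, we show that the minimax exponent is $\alpha_*=\min(\alpha_1,\alpha_2,\alpha_3)$, where

$$\alpha_1=\frac{s}{2s+1},\qquad \alpha_2=\frac{4s-2}{4s+d+1},\qquad \alpha_3=\frac{s^2}{2s+d}. \tag{2}$$

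An unknown curved boundary therefore has the same exponent as a hyperplane exactly when

$$d\le\min\{4s-1-2/s,\ 2s^2-s\}.$$

For $s=2$, this means $d\le6$. For every $d\ge2$, the exponent $\alpha_*$ exceeds $s/(2s+d)$, the usual exponent for locating the boundary when the subspace is given.

Section 2 represents $\mathcal S_\pi$ by weak gradients of the Bayes rule and gives a pilot estimator. Section 3 constructs the optimal estimator and states the upper and lower bounds. Section 4 treats unknown $d$ and $s$, and Section 5 concludes. The proofs are in the Appendix.

## 2. Outer Product of Weak Gradients

We fix $\pi\in(0,1)$, integers $1\le d<p$, and constants $s>1$ and $L\ge1$. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the distribution within the class considered. The norm $\|\cdot\|_{C^s}$ bounds all derivatives up to order $\lceil s\rceil-1$, together with the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. "Smooth" means infinitely differentiable.

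### 2.1 Foundation

Let $\Omega$ be the closed unit ball of $\mathbb R^p$, and let $\rho$ be the density of $\mathbf X$ on $\Omega$. Put

$$V=Yw_\pi(Y),\qquad \nu(\mathbf x)=\rho(\mathbf x)\{\eta(\mathbf x)-\pi\}.$$

Then $E[V1\{\mathbf X\in A\}]=\int_A\nu$ for $A\subseteq\Omega$. Let $\mathcal P$ be the class of distributions that satisfy the following conditions for some $\mathbf B\in\mathbb R^{p\times d}$ with orthonormal columns.

(C1) $\rho\le L$ on $\Omega$, and $\|\nu\|_{C^s(\Omega)}\le L$.

(C2) For some function $G$, we have $\mathrm{sign}\{\eta(\mathbf X)-\pi\}=G(\mathbf B^\top\mathbf X)$ almost surely, and $\mathrm{sign}\,\nu(\mathbf x)=G(\mathbf B^\top\mathbf x)$ for all $\mathbf x\in\Omega$.

(C3) $|\nu|+\|\mathbf B^\top\nabla\nu\|\ge1/L$ on $\Omega$.

(C4) For each unit vector $\mathbf b\in\mathrm{span}(\mathbf B)$, there is a point $\mathbf x$ with $\|\mathbf x\|\le1/4$, $\nu(\mathbf x)=0$ and $|\mathbf b^\top\nabla\nu(\mathbf x)|\ge1/L$.

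Condition (C1) holds for some $L$ when both class densities are in $C^s$. Condition (C2) restricts only the sign of $\eta-\pi$, so its magnitude may depend on all $p$ predictors. Condition (C3) makes the boundary regular, and (C4) says that each direction of $\mathrm{span}(\mathbf B)$ is used by the boundary. The ball $\Omega$ is only an observation window, and $\mathbf X$ need not be supported on it.

Let $\phi$ be a smooth probability density that is positive on the open ball of radius $r_0\le1/12$ about the origin and zero elsewhere. Define

$$\mathbf m(\mathbf x)=\int\nabla\phi(\mathbf x-\mathbf x')1\{\nu(\mathbf x')>0\}\,d\mathbf x',\qquad \mathbf M=\int_{\|\mathbf x\|\le1/3}\mathbf m(\mathbf x)\mathbf m(\mathbf x)^\top d\mathbf x. \tag{3}$$

Thus $\mathbf m$ is the gradient of the Bayes rule, coded as $0$ or $1$, after smoothing at a fixed scale.

**Theorem 2** *If $r_0$ is a sufficiently small constant, then throughout $\mathcal P$,*

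$$\mathrm{span}(\mathbf M)=\mathrm{span}(\mathbf B)=\mathcal S_\pi,$$

*and the $d$th largest eigenvalue of $\mathbf M$ is at least $c$.*

Write $\mathbf P=\mathbf B\mathbf B^\top$. Given an estimate $\widehat{\mathbf m}$ bounded by a constant, form $\widehat{\mathbf M}$ as in (3), and let $\widehat{\mathbf P}$ project onto its $d$ leading eigenvectors. Theorem 2 and the Davis–Kahan inequality give

$$\|\widehat{\mathbf P}-\mathbf P\|_F\le C\|\widehat{\mathbf M}-\mathbf M\|_F\le C\int_{\|\mathbf x\|\le1/3}\|\widehat{\mathbf m}-\mathbf m\|. \tag{4}$$

### 2.2 A Naive Estimator

In each dimension $q$, let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_h=h^{-q}K(\cdot/h)$. The naive estimator replaces $\nu$ in (3) by

$$\tilde\nu(\mathbf x)=\frac1n\sum_{i=1}^nV_iK_h(\mathbf x-\mathbf X_i),\qquad h=n^{-1/(2s+p)}.$$

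Call the resulting matrices $\widetilde{\mathbf M}$ and $\widetilde{\mathbf P}$. Bernstein's inequality on a polynomially fine grid gives $|\tilde\nu-\nu|\le Ch^s\log n$ on $\{\|\mathbf x\|\le1/2\}$, with probability at least $1-C/n$. By Lemma 7(a) of the Appendix, on this event

$$\|\widetilde{\mathbf M}-\mathbf M\|_F+\|\widetilde{\mathbf P}-\mathbf P\|_F\le Cn^{-s/(2s+p)}\log n. \tag{5}$$

We use this estimator only as a starting point.

## 3. Optimal Estimation via Multiscale Correction

Averaging $\nu$ over directions orthogonal to $\mathcal S_\pi$ leaves its sign unchanged. Once those directions are roughly known, the estimation of (3) therefore reduces to integrals over level sets in $\mathbb R^d$.

### 3.1 A Multiscale Formulation

Let $D\subset D'$ be the closed balls of radii $1/2$ and $3/5$ about the origin of $\mathbb R^d$. Suppose that we observe $n$ independent copies of $(\mathbf U,W)\in\mathbb R^d\times\mathbb R$. Assume that, for a constant $\Lambda$ and all Borel sets $A\subseteq D'$,

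$$\begin{gathered}|W|\le\Lambda,\qquad P(\mathbf U\in A,\ W\ne0)\le\Lambda\,\mathrm{Leb}(A),\qquad E[W1\{\mathbf U\in A\}]=\int_Af,\\ \|f\|_{C^s(D')}\le\Lambda,\qquad |f|+\|\nabla f\|\ge1/\Lambda\ \text{ on }D'.\end{gathered} \tag{6}$$

The target is $T=\int g\,1\{f>0\}$, where $g$ is a known smooth function supported in $D$.

Call $\alpha$ *admissible* if

$$\frac{s}{2s+d}\le\alpha\le\min(\alpha_1,\alpha_2)\qquad\text{and}\qquad\alpha<\alpha_3.$$

Admissible values exist, and their supremum is $\alpha_*$. Fix one, and set

$$\kappa=n^{-\alpha/s},\qquad h_l=2^{-l}n^{-1/(2s+d)},\qquad \delta=\frac{s}{2s+d}-\frac\alpha s>0,\qquad J=\lceil1/\delta\rceil.$$

Let $l_*$ be the largest $l\ge0$ with $h_l\ge\kappa$.

Split the data into folds $0,\dots,J$ of size $\lfloor n/(J+1)\rfloor$. Let $\hat f_h^{(i)}(\mathbf u)$ be the average of $WK_h(\mathbf u-\mathbf U)$ over fold $i$. Define a pilot and its corrections by

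$$\hat f=\hat f^{(0)}_{h_0},\qquad \widehat\Delta_0^{(i)}=\hat f_{h_0}^{(i)}-\hat f,\qquad \widehat\Delta_l^{(i)}=\hat f_{h_l}^{(i)}-\hat f_{h_{l-1}}^{(i)}\quad(l\ge1).$$

Choose a smooth function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, such that $\chi'$ has vanishing moments of orders $1,\dots,\lceil s\rceil$. The Taylor expansion of $\int g\chi(f/\kappa)$ at $\hat f$ involves the linear functionals

$$\mathcal T_j(F)=\frac1{j!\,\kappa^j}\int g\,\chi^{(j)}(\hat f/\kappa)\,F.$$

Our estimator is

$$\widehat T=\mathcal T_0(1)+\sum_{j=1}^J\ \sum_{(l_1,\dots,l_j)\in I_j}\mathcal T_j\Big(\prod_{i=1}^j\widehat\Delta_{l_i}^{(i)}\Big), \tag{7}$$

truncated to $[-\|g\|_1,\|g\|_1]$. Here $I_j$ consists of the tuples in $\{0,\dots,l_*\}^j$ for which

$$\big(\min_ih_{l_i}\big)^{d-1}\le\prod_{i=1}^j nh_{l_i}^{2s+d}. \tag{8}$$

Rule (8) keeps a term when the bound on its standard deviation is no larger than the bound on its size.

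The smooth step $\chi$ follows Horowitz (1992). Expansion around a pilot, with selected products of resolution levels, goes back to work on smooth integral functionals (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008). Here the coefficients of the expansion diverge as $\kappa\to0$ and concentrate on an unknown hypersurface, which changes the rates.

### 3.2 Computation

Fix small constants $r\le1/10$ and $\varepsilon_0$. Let $\omega$ be a smooth probability density on $\mathbb R^{p-d}$ supported in the ball of radius $r$ about the origin.

Compute $\widehat{\mathbf P}_0=\widetilde{\mathbf P}$ from half of the sample. From the other half, take disjoint batches of sizes $n_k=\lfloor2^{k-k_*-2}n\rfloor$ for $k=1,\dots,k_*$, where $k_*=\lceil\log_4n\rceil$. For each $k$, proceed as follows.

1. Let $\mathbf A$ and $\mathbf A_\perp$ be orthonormal bases of the range and the null space of $\widehat{\mathbf P}_{k-1}$.
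2. For $\|\mathbf x\|\le1/3$ and $\mathbf y\in\mathbb R^{p-d}$ with $\|\mathbf y\|\le1/2$, apply (7) to batch $k$ with
$$\mathbf U_i=\mathbf A^\top\mathbf X_i,\qquad W_i=V_i\,\omega(\mathbf A_\perp^\top\mathbf X_i-\mathbf y).$$
Take for $g(\mathbf u)$ each coordinate of $\nabla\phi(\mathbf x-\mathbf A\mathbf u-\mathbf A_\perp\mathbf y)$ in turn. Integrate the results over $\mathbf y$ to obtain $\widehat{\mathbf m}(\mathbf x)$.
3. Let $\widehat{\mathbf P}_k$ project onto the $d$ leading eigenvectors of $\widehat{\mathbf M}$. If $\|\widehat{\mathbf P}_k-\widetilde{\mathbf P}\|_F>\varepsilon_0/2$, replace $\widehat{\mathbf P}_k$ by $\widetilde{\mathbf P}$.

The output is $\widehat{\mathbf P}=\widehat{\mathbf P}_{k_*}$. Only kernel averages, integrals of fixed dimension and eigendecompositions are needed. Smoothing along the currently irrelevant directions is the structural adaptation principle of Hristache et al. (2001).

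### 3.3 Asymptotic Analysis

We first bound the error in the reduced problem.

**Theorem 3** *Under (6), for every admissible $\alpha$,*

$$E|\widehat T-T|\le Cn^{-\alpha}.$$

*The constant depends on $g$ only through bounds on $g$ and finitely many of its derivatives.*

The iteration transfers this rate to the subspace.

**Theorem 4** *If $r$ and $\varepsilon_0$ are sufficiently small constants, then for every admissible $\alpha$,*

$$\sup_{\mathcal P}E\|\widehat{\mathbf P}-\mathbf P\|_F\le Cn^{-\alpha}.$$

Let $R_n=\inf\sup_{\mathcal P}E\|\widehat{\mathbf P}-\mathbf P\|_F$, where the infimum is over all estimators.

**Theorem 5** *There is $L_0=L_0(p,d,s,\pi)$ such that, for $L\ge L_0$, every $\epsilon>0$ and all large $n$,*

$$R_n\ge c\max\{n^{-\alpha_1},\ n^{-\alpha_2},\ n^{-\alpha_3-\epsilon}\}.$$

*The bound holds even if $\mathbf X$ is known to be uniform on $\Omega$.*

Theorems 4 and 5 give the main result.

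**Corollary 6** *For all $s>1$, $1\le d<p$ and $L\ge L_0$,*

$$R_n=n^{-\min(\alpha_1,\alpha_2,\alpha_3)+o(1)}.$$

*If $\min(\alpha_1,\alpha_2)<\alpha_3$, then $R_n\asymp n^{-\min(\alpha_1,\alpha_2)}$.*

Table 1 shows that all three regimes occur.

Table 1: The minimax exponent for several values of $s$.

| $s$ | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ |
|---|---|---|---|
| $3/2$ | $3/8$ for $d\le3$ | | $9/(4d+12)$ for $d\ge4$ |
| $2$ | $2/5$ for $d\le6$ | | $4/(d+4)$ for $d\ge7$ |
| $3$ | $3/7$ for $d\le10$ | $10/(d+13)$ for $11\le d\le57$ | $9/(d+6)$ for $d\ge58$ |
| $4$ | $4/9$ for $d\le14$ | $14/(d+17)$ for $d\ge15$ | |

The three exponents correspond to three ways of hiding a tilt of the boundary. The first changes $\eta$ in a thin layer. The second correlates random displacements of the boundary with random changes in the slope of $\eta$. For the third, recall that the boundary can be located only to within $n^{-s/(2s+d)}$. A wave of slightly shorter wavelength can have amplitude nearly $n^{-s^2/(2s+d)}$. If the wave follows the boundary, the data cannot tell whether the boundary lies on a crest or in a trough.

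The uniform law on $\Omega$ satisfies the linearity condition, so assuming that condition does not improve the exponent. Also, the proof of Theorem 4 uses the truncated estimator $\widehat T$ only through its risk bound. By Theorem 5, no estimator can therefore satisfy Theorem 3 with an exponent above $\alpha_*$. Thus $\alpha_*$ is the optimal exponent for integrals over level sets as well.

## 4. Additional Issues

### 4.1 Structural Dimension Estimation

Let $\hat d$ be the number of eigenvalues of $\widetilde{\mathbf M}$ above $1/\log n$. By Theorem 2, (5) and Weyl's inequality, $P(\hat d\ne d)\le C/n$. The loss is bounded, so Theorem 4 remains valid when the procedure is run with $\hat d$.

### 4.2 Tuning Parameter Selection

The constants $r_0$, $r$ and $\varepsilon_0$ can be chosen from $p$, $s$ and $L$. An unknown $s$ can be handled by the method of Lepski (1990). Take a finite grid $1<s_1<s_2<\cdots$, with nondecreasing admissible exponents $\alpha^{(i)}$ and corresponding estimators $\widehat{\mathbf P}^{(i)}$. Select the largest $k$ such that

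$$\|\widehat{\mathbf P}^{(k)}-\widehat{\mathbf P}^{(i)}\|_F\le n^{-\alpha^{(i)}}\log n\qquad\text{for all }i<k.$$

Suppose that the conditions hold for $s_1,\dots,s_k$. By Theorem 4, the index $k$ passes this test with probability tending to one. The selected estimator then has error $O_P(n^{-\alpha^{(k)}}\log n)$ by the triangle inequality.

## 5. Concluding Remarks

We have determined the minimax exponent for the subspace of a single weighted Bayes rule. The exponent is always below $1/2$, and it is governed by the dimension of the rule alone, however many predictors affect the class probability.

When $\alpha_3$ is a minimizer in (2), our bounds leave a factor $n^{o(1)}$ undetermined. We have held $p$ fixed, and the constants depend on it. Finally, smoothness is imposed on $\rho(\eta-\pi)$. A smooth $\eta$ with a rough design density is a different problem, as is a boundary that is smoother than $\nu$.

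## Appendix A. Technical Proofs

The losses are bounded, so we may assume throughout that $n$ is large.

### A.1 Proof of Theorem 2

**Lemma 7** *Let $D'\subset\mathbb R^q$ be a closed ball of radius at most one. Suppose that $\|f\|_{C^s(D')}\le\Lambda$ and $|f|+\|\nabla f\|\ge1/\Lambda$ on $D'$.*

*(a) For every ball $Q$ of radius $h\le1$ and every $\kappa>0$,*

$$\mathrm{Leb}\{\mathbf u\in D'\cap Q:|f(\mathbf u)|\le\kappa\}\le C\kappa h^{q-1}.$$

*(b) If $g$ is smooth and supported in a fixed smaller concentric ball, then $t\mapsto\int g1\{f>t\}$ has $C^s$ norm at most $C$ on $[-c,c]$.*

**Proof** Since $s>1$, the gradient has a uniform modulus of continuity. Cover $D'$ by a bounded number of small balls. On the intersection of each with $D'$, either $|f|\ge1/(4\Lambda)$, or one fixed partial derivative has absolute value at least $c$.

Part (a) is trivial for $\kappa\ge1/(4\Lambda)$. For smaller $\kappa$, only balls of the second kind contribute. In such a ball, each line in the chosen coordinate direction meets $\{|f|\le\kappa\}$ in length at most $C\kappa$. Fubini's theorem proves (a).

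For (b), use a partition of unity. Balls of the first kind contribute a constant for small $t$. On a ball of the second kind, replace the chosen coordinate by $f$. This change of variables has an inverse bounded in $C^s$, so the transformed integrand, including the Jacobian, is compactly supported and bounded in $C^{s-1}$. Integrating out the other coordinates shows that the derivative in $t$ is bounded in $C^{s-1}$. ■

By (C2), the convolution $\phi*1\{\nu>0\}$ is locally constant along $\mathrm{span}(\mathbf B)^\perp$. Hence $\mathbf m(\mathbf x)\in\mathrm{span}(\mathbf B)$.

Take a unit vector $\mathbf b\in\mathrm{span}(\mathbf B)$ and the point $\mathbf x_0$ given by (C4). After changing the sign of $\mathbf b$ if necessary, $\mathbf b^\top\nabla\nu\ge1/(2L)$ within distance $2r_0$ of $\mathbf x_0$, provided that $r_0$ is small.

Let $\|\mathbf x-\mathbf x_0\|\le r_0/4$, and compute $\mathbf b^\top\mathbf m(\mathbf x)$ by integrating first along lines parallel to $\mathbf b$. A line contributes $\phi(\mathbf x-\mathbf x^*)\ge0$ if it crosses $\{\nu=0\}$ at a point $\mathbf x^*$ within $2r_0$ of $\mathbf x_0$. Otherwise it contributes zero. Every line passing within $cr_0$ of $\mathbf x_0$ has a crossing within $r_0/4$ of $\mathbf x_0$. Thus $\mathbf b^\top\mathbf m(\mathbf x)\ge c$, and so $\mathbf b^\top\mathbf M\mathbf b\ge c$.

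Finally, suppose that the Bayes rule is almost surely a function of $\mathbf B'^\top\mathbf X$. By Lemma 7(a), $\nu\ne0$, and hence $\rho>0$, almost everywhere on $\Omega$. So $1\{\nu>0\}$ is almost everywhere on $\Omega$ a function of $\mathbf B'^\top\mathbf x$. The first step gives $\mathrm{span}(\mathbf M)\subseteq\mathrm{span}(\mathbf B')$, which proves that $\mathcal S_\pi=\mathrm{span}(\mathbf B)$. ■

### A.2 Proof of Theorem 3

Let $K^{(0)}=K_{h_0}$ and $K^{(l)}=K_{h_l}-K_{h_{l-1}}$ for $l\ge1$. Given fold $0$, the means of the corrections are

$$\Delta_0=K^{(0)}*f-\hat f,\qquad\Delta_l=K^{(l)}*f\quad(l\ge1).$$

With probability at least $1-C/n$, the following bounds hold on $D$ for all multi-indices with $|\gamma|\le J$:

$$|\partial^\gamma\Delta_0|\le h_0^{s-|\gamma|}\log n,\qquad|\partial^\gamma\Delta_l|\le Ch_l^{s-|\gamma|}\quad(l\ge1). \tag{9}$$

The first follows from Bernstein's inequality on a grid, since $(nh_0^d)^{-1/2}=h_0^s$. The second is deterministic, because $\partial^\gamma K^{(l)}$ annihilates polynomials of degree less than $s$. By truncation, the exceptional event contributes $O(1/n)$ to the risk. We now condition on fold $0$ and assume (9).

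Put $f_*=K_{h_{l_*}}*f=\hat f+\sum_{l\le l_*}\Delta_l$. Lemma 7(b) and the moment conditions on $\chi'$ give

$$\int g\chi(f/\kappa)=\int\chi'(t)\Big[\int g1\{f>\kappa t\}\Big]dt=T+O(\kappa^s).$$

Replacing $f$ by $f_*$ changes the integrand on the left by $O(\kappa^{s-1})$, and only on

$$\Sigma=\{\mathbf u\in D:|f(\mathbf u)|\le2\kappa\}.$$

This set has measure $O(\kappa)$. Moreover, $|f_*-\hat f|/\kappa\le Cn^{-\delta}\log n$, so the Taylor remainder of order $J+1$ is $O(1/n)$. Since $\kappa^s=n^{-\alpha}$, we obtain

$$T=\mathcal T_0(1)+\sum_{j=1}^J\ \sum_{l_1,\dots,l_j\le l_*}\mathcal T_j\Big(\prod_{i=1}^j\Delta_{l_i}\Big)+O(n^{-\alpha}). \tag{10}$$

The folds are independent, so each term of (7) is conditionally unbiased for its counterpart in (10). Two lemmas control the individual terms.

**Lemma 8** *For a tuple $(l_1,\dots,l_j)$, put*

$$h=\min_ih_{l_i},\qquad b=h^{1-j}\prod_ih_{l_i}^s,\qquad v=h^{d-1}\prod_i(nh_{l_i}^{2s+d})^{-1}.$$

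*Let $\lambda=(\log n)^j$ if some $l_i=0$, and $\lambda=1$ otherwise. Then*

$$\Big|\mathcal T_j\Big(\prod_i\Delta_{l_i}\Big)\Big|\le C\lambda b,\qquad \mathrm{Var}\Big\{\mathcal T_j\Big(\prod_i\widehat\Delta^{(i)}_{l_i}\Big)\Big\}\le C\lambda^2b^2v.$$

*For $j=1$, the variance bound always holds with $\lambda=1$.*

**Proof** The set $D\cap\{|\hat f|\le\kappa\}$ lies in $\Sigma$, where $\|\nabla\hat f\|\ge c$. By (9) and $s>1$, we have $|\partial^\gamma\hat f|\le Ch_0^{1-|\gamma|}$ for $1\le|\gamma|\le J$. Hence the field $\mathbf a=\nabla\hat f/\|\nabla\hat f\|^2$ satisfies $\|\partial^\gamma\mathbf a\|\le Ch_0^{-|\gamma|}$ on $\Sigma$ for $|\gamma|<J$.

For $i\ge2$,

$$\kappa^{-i}\chi^{(i)}(\hat f/\kappa)=\mathbf a^\top\nabla\{\kappa^{1-i}\chi^{(i-1)}(\hat f/\kappa)\}.$$

Integrating by parts $j-1$ times and using $h\le h_0$, we find

$$|\mathcal T_j(F)|\le\frac C\kappa\int_\Sigma\ \sum_{|\gamma|<j}h^{|\gamma|+1-j}|\partial^\gamma F|. \tag{11}$$

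The first assertion follows from (9), (11) and Leibniz's rule.

For a nonempty $S\subseteq\{1,\dots,j\}$ and independent observations $(\mathbf U_i,W_i)$, let

$$Z_S=\mathcal T_j\Big(\prod_{i\in S}W_iK^{(l_i)}(\cdot-\mathbf U_i)\prod_{i\notin S}\Delta_{l_i}\Big).$$

Write each correction as its mean plus a centered average, and expand the product. The resulting terms are orthogonal, and centering does not increase second moments. The variance is therefore at most $C\sum_Sn^{-|S|}EZ_S^2$.

Let $h_S=\min_{i\in S}h_{l_i}$, attained at $i_0$. The product in $Z_S$ is supported in a ball of radius $2h_S$. By (11) and Lemma 7(a),

$$|Z_S|\le C\lambda b\,h_S^{d-1}\prod_{i\in S}h_{l_i}^{-s-d}.$$

If $Z_S\ne0$, then $W_i\ne0$ for all $i\in S$, and $\mathbf U_{i_0}$ lies within $2h_S$ of $\Sigma$. Since $h_S\ge\kappa$, this forces $|f(\mathbf U_{i_0})|\le Ch_S$. Each other $\mathbf U_i$, $i\in S$, must lie within $4h_{l_i}$ of $\mathbf U_{i_0}$. By (6) and Lemma 7(a), these events have joint probability at most $Ch_S\prod_{i\in S\setminus\{i_0\}}h_{l_i}^d$. Thus

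$$n^{-|S|}EZ_S^2\le C\lambda^2b^2\,\frac1{nh_S^{2s+1}}\prod_{i\in S\setminus\{i_0\}}\frac1{nh_{l_i}^{2s+d}}.$$

If $h_S>h$, exchanging $i_0$ for an index of scale $h$ increases the right side. Adding the remaining indices cannot decrease it, because $nh_l^{2s+d}\le1$ for all $l$. It is therefore at most $C\lambda^2b^2v$. When $j=1$, no factor $\Delta_0$ occurs in $Z_S$, so no logarithm arises. ■

Put $t_0=1/(2s+d)$. For $j\ge2$, define on the triangle $t_0\le t'\le t\le\alpha/s$ the functions

$$\beta_j=st+(j-1)(st'-t),\qquad \sigma_j=\frac{1-t}2+(j-1)\Big(\frac{1-dt'}2-t\Big),\qquad\mu_j=\max(\beta_j,\sigma_j).$$

**Lemma 9** *For $j\ge3$, we have $\mu_j>\alpha$ on the triangle. For $j=2$, we have $\mu_2\ge\alpha$, with equality at no more than one point, and $\mu_2\ge\alpha+\delta$ when $t'=t_0$.*

**Proof** On the edge $t=\alpha/s$, we have $\beta_j\ge\alpha+\delta$. On the edge $t'=t_0$, the inequality $\alpha\le\alpha_1$ gives

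$$\sigma_j\ge(1-\alpha/s)/2+\delta\ge\alpha+\delta.$$

On the line $t'=t$, the function $\beta_j$ is strictly increasing and $\sigma_j$ is strictly decreasing. They meet at the value $a_j$ given by

$$\frac1{a_j}=\frac{2s+1}{q_j}+\frac{(d-1)(j-1)}{jq_j},\qquad q_j=j(s-1)+1.$$

So $\mu_j\ge a_j$ on the third edge, with equality at no more than one point. We have $a_2=\alpha_2\ge\alpha$, and we claim that $a_j>\alpha$ for $j\ge3$.

If $s\ge2$, then $q_j>q_2$ and

$$jq_j-2(j-1)q_2=(j-2)\{(s-1)(j-2)-1\}\ge0.$$

Hence $a_j>a_2$.

If $s<2$, put $w=s^2(j-1)/(jq_j)$. The inequalities $s^2\le1+3(s-1)$ and $3(j-1)\le j^2$ give $0<w\le1$. Direct calculation yields

$$\frac{1-w}{\alpha_1}+\frac w{\alpha_3}-\frac1{a_j}=\frac{(2s+1)(s-1)(j-1)}{q_j}\Big(\frac1s-\frac1j\Big)\ge0.$$

Since $\alpha\le\alpha_1$ and $\alpha<\alpha_3$, the claim follows in this case too.

Finally, through an interior point of the triangle, draw the line on which $\beta_j-\sigma_j$ is constant. The function $\mu_j$ is affine on this line. Its value at the point is a strict convex combination of its values at two distinct boundary points, and so exceeds $\alpha$. ■

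We now compare (7) with (10). Rule (8) keeps a tuple exactly when $v\le1$. All tuples with $j=1$ are kept, because $h_l\ge\kappa\ge n^{-1/(2s+1)}$. Their total expected error is at most

$$C\sum_{l\le l_*}(nh_l)^{-1/2}\le C(n\kappa)^{-1/2}\le Cn^{-\alpha}.$$

For $j\ge2$, write the smallest scale as $n^{-t}$ and the geometric mean of the other $j-1$ scales as $n^{-t'}$. Then $b=n^{-\beta_j}$ and $b\sqrt v=n^{-\sigma_j}$. By Lemma 8, the tuple contributes an expected error of at most $C\lambda n^{-\mu_j(t,t')}$, whether it is kept or omitted.

There are $O(\log^Jn)$ tuples. By Lemma 9 and compactness, those with $j\ge3$ contribute $o(n^{-\alpha})$ in total. The same holds for those with $j=2$ and $\min(l_1,l_2)=0$.

For the remaining tuples, $j=2$ and $\lambda=1$. The nonnegative piecewise affine function $\mu_2-\alpha$ has at most one zero, so it is at least $c$ times the distance to a fixed point. The pairs $(t,t')$ lie on a lattice of spacing $\log2/\log n$. Their contributions thus decay geometrically away from that point and sum to $O(n^{-\alpha})$. ■

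### A.3 Proof of Theorem 4

Write $\varepsilon^{(k)}=\|\widehat{\mathbf P}_k-\mathbf P\|_F$. By (5), we may condition on a pilot with $\varepsilon^{(0)}\le\varepsilon_0/4$, at a cost of $O(1/n)$. The replacement in Step 3 then never increases the error, and it guarantees $\varepsilon^{(k)}\le\varepsilon_0$ for every $k$.

Condition also on the batches before the $k$th, and define

$$\bar\nu(\mathbf x)=\int\nu(\mathbf x+\mathbf A_\perp\mathbf z)\,\omega(\mathbf z)\,d\mathbf z.$$

The pairs in Step 2 have $f(\mathbf u)=\bar\nu(\mathbf A\mathbf u+\mathbf A_\perp\mathbf y)$. For $\mathbf u\in D'$, all arguments of $\nu$ lie in $\Omega$. By (C1) and (C3),

$$|f|+\|\nabla f\|\ge L^{-1}-Cr^{\min(1,s-1)}-C\varepsilon_0\ge(2L)^{-1}$$

when $r$ and $\varepsilon_0$ are small. The other conditions in (6) hold with a constant $\Lambda$ depending on $r$.

Let $\bar{\mathbf m}$ be defined by (3) with $\bar\nu$ in place of $\nu$. Theorem 3 and Fubini's theorem give

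$$E\|\widehat{\mathbf m}(\mathbf x)-\bar{\mathbf m}(\mathbf x)\|\le C_rn_k^{-\alpha}.$$

Next, let $\|\mathbf x\|\le1/2$ and $\|\mathbf z\|\le r$. By (C2),

$$\mathrm{sign}\,\nu(\mathbf x+\mathbf A_\perp\mathbf z)=\mathrm{sign}\,\nu(\mathbf x+\mathbf P\mathbf A_\perp\mathbf z),\qquad\|\mathbf P\mathbf A_\perp\mathbf z\|\le r\varepsilon^{(k-1)}.$$

Since $\omega\ge0$, the signs of $\bar\nu(\mathbf x)$ and $\nu(\mathbf x)$ agree whenever $|\nu(\mathbf x)|>Cr\varepsilon^{(k-1)}$. Lemma 7(a) gives $\|\bar{\mathbf m}-\mathbf m\|\le Cr\varepsilon^{(k-1)}$, with $C$ independent of $r$.

The truncation in (7) bounds $\widehat{\mathbf m}$ independently of $r$ as well. So (4) yields, for small $r$,

$$E\varepsilon^{(k)}\le\tfrac14E\varepsilon^{(k-1)}+C_rn_k^{-\alpha}.$$

Iterating this inequality gives

$$E\varepsilon^{(k_*)}\le C4^{-k_*}+Cn^{-\alpha}\sum_{i\ge0}4^{-i}2^{i\alpha}\le Cn^{-\alpha}.\qquad■$$

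### A.4 Proof of Theorem 5

We use Le Cam's inequality in the following form. Suppose that two priors on $\mathcal P$ have fixed projections $\mathbf P$ and $\mathbf P'$, and that their mixture laws of the sample are at total variation distance $\mathrm{TV}$. Then

$$R_n\ge\tfrac12\|\mathbf P-\mathbf P'\|_F(1-\mathrm{TV}). \tag{12}$$

Let $\mathbf X$ be uniform on $\Omega$. Write

$$\mathbf v=(x_2,\dots,x_d),\qquad z=x_{d+1},\qquad\tau=x_1-\|\mathbf v\|^2.$$

With $c_\pi=\min(\pi,1-\pi)/6$, consider the class probabilities

$$\eta_F=\pi+c_\pi\{\tau+F(\tau,\mathbf v,z)\}.$$

Each perturbation $F$ below is defined on $\mathbb R\times\mathbb R^{d-1}\times[-1,1]$ and has two properties.

(i) It is a sum of at most two smooth functions. Each has derivatives of order $q$ bounded by $Ca^{s-q}$ for $0\le q\le\lceil s\rceil$, where its scale $a$ tends to zero.

(ii) The function $\tau+F$ vanishes on a surface $\tau=u(\mathbf v)+\theta z$, where $\theta\to0$.

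By (i), $F$ is bounded in $C^s$, and both $F$ and $\nabla F$ tend uniformly to zero. Thus $\eta_F$ stays away from $0$ and $1$, and $\tau+F$ is strictly increasing in $\tau$. By (ii), condition (C2) holds with

$$\mathrm{span}(\mathbf B)=\mathrm{span}(\mathbf e_1-\theta\mathbf e_{d+1},\mathbf e_2,\dots,\mathbf e_d).$$

Conditions (C1) and (C3) follow from (i) when $L$ is large.

For (C4), take the boundary points with $x_{d+1}=\dots=x_p=0$ and with $\mathbf v$ either zero or one fifth of a coordinate vector. They have norm below $1/4$. The gradients of $\tau+F$ at these points converge to $\mathbf e_1$ and $\mathbf e_1-\frac25\mathbf e_i$, $2\le i\le d$. Hence the distributions belong to $\mathcal P$ for $L\ge L_0$ and large $n$. The projections for two small tilts $\theta$ and $\theta'$ differ by at least $|\theta-\theta'|$.

The likelihood ratio of observation $i$ against $F=0$ is $1+\gamma_iF(\mathbf X_i)$, where

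$$\gamma_i=c_\pi\frac{1\{Y_i=1\}-\eta_0(\mathbf X_i)}{\eta_0(\mathbf X_i)\{1-\eta_0(\mathbf X_i)\}}.$$

Put $\langle F,F'\rangle=E_0[\gamma_1^2F(\mathbf X_1)F'(\mathbf X_1)]$. For independent draws $F,F'$ from a prior, the chi-square divergence of the mixture from the law with $F=0$ equals

$$E(1+\langle F,F'\rangle)^n-1\le E\exp(n\langle F,F'\rangle)-1. \tag{13}$$

Fix a smooth function $\psi$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$.

**The exponent $\alpha_1$.** Take $\theta=h^s$ and $F=-\theta z\psi(\tau/h)$. Then (i) and (ii) hold, and $\langle F,F\rangle\le Ch^{2s+1}$. For $h=cn^{-1/(2s+1)}$ with $c$ small, (13) is at most one, so $\mathrm{TV}\le1/2$. By (12), $R_n\ge cn^{-\alpha_1}$. This is the classical bound of Horowitz (1993) in the present setting.

It proves the theorem for $d=1$, so assume from now on that $d\ge2$. Choose a smooth function $b$ supported in $[-1,1]^{d-1}$ with $\sum_{\mathbf k\in\mathbb Z^{d-1}}b(\cdot-\mathbf k)^2=1$, and put $b_{\mathbf k}(\mathbf v)=b(\mathbf v/h-\mathbf k)$. Divide the range of $\mathbf v$ into $O(h^{1-d})$ cubes of the grid $h\mathbb Z^{d-1}$. On each cube, only the functions $b_{\mathbf k}$ attached to its vertices can be nonzero.

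**The exponent $\alpha_2$.** Let $\xi_{\mathbf k}$ be independent fair signs. Put $\zeta=\sum_{\mathbf k}\xi_{\mathbf k}b_{\mathbf k}$, $\theta=h^{2s-1}$ and

$$F=\psi(\tau/h)\big\{(\tau-h^s\zeta-\theta z)(1-h^{s-1}z\zeta)-\tau\big\}.$$

Property (ii) holds with $u=h^s\zeta$. The expression in braces equals

$$-h^s\zeta-h^{s-1}\tau z\zeta+\theta z(\zeta^2-1)+\theta h^{s-1}z^2\zeta.$$

So (i) holds at scale $h$. Since $E\zeta=0$ and $E\zeta^2=1$, we also have $EF=0$ at every point.

Split $\langle F,F'\rangle$ according to the cube containing $\mathbf v$. Each part is centered and bounded by $Ch^{2s+d}$. Sorting the cubes by the parity of their coordinates gives $2^{d-1}$ classes, within each of which the parts are independent. Hölder's inequality across classes and Hoeffding's lemma within them give

$$E\exp(n\langle F,F'\rangle)\le\exp(Cn^2h^{4s+2d}h^{1-d}).$$

Take $h=cn^{-2/(4s+d+1)}$ with $c$ small. Then (12) and (13) give $R_n\ge cn^{-\alpha_2}$.

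**The exponent $\alpha_3$.** Here we compare two mixtures with each other, as in the moment-matching method of Lepski et al. (1999). Fix $\epsilon>0$ and set

$$h=n^{-(1+\epsilon)/(2s+d)},\qquad a=h^sn^{-\epsilon},\qquad\theta=a^s.$$

Let $\xi_{\mathbf k}$ be independent with a smooth density supported in $[-1,1]$, and put $\zeta=\sum_{\mathbf k}\xi_{\mathbf k}b_{\mathbf k}^2$. Let $\Phi(y)=\Phi_0(\cos y)$, where $\Phi_0$ is smooth, odd and equal to one on $[1/2,1]$. Then $\Phi=1$ on $[-1,1]$, and a shift by half a period changes the sign of $\Phi$. Define

$$F_\pm=-\psi(\tau/h)\Big\{h^s\zeta(\mathbf v)\pm\theta z\,\Phi\Big(\frac{\tau-h^s\zeta(\mathbf v)}a\Big)\Big\}. \tag{14}$$

The first summand satisfies (i) at scale $h$. Derivatives of order $q\ge1$ of the argument of $\Phi$ are bounded by $Ch^{1-q}/a\le Ca^{-q}$. The second summand therefore satisfies (i) at scale $a$. These constants do not depend on $\epsilon$.

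At $\tau=h^s\zeta\pm\theta z$, both $\psi$ and $\Phi$ equal one, since $h^s/h\to0$ and $\theta/a\to0$. Thus (ii) holds with tilt $\pm\theta$.

**Lemma 10** *The total variation distance between the mixtures generated by $F_+$ and $F_-$ tends to zero.*

We use the following bound of Féray et al. (2016, Chapter 9). Let $N$ random variables, each bounded in absolute value by $A$, be indexed by the vertices of a graph of maximal degree $m$. Suppose that any two disjoint subfamilies with no edge between them are independent. Then the $j$th cumulant of their sum satisfies

$$|\mathrm{cum}_j|\le2^{j-1}j^{j-2}N(m+1)^{j-1}A^j. \tag{15}$$

**Proof** Put

$$\ell_\pm(\boldsymbol\xi)=\sum_{i=1}^n\log\{1+\gamma_iF_\pm(\mathbf X_i)\},\qquad Z_\pm=E_{\boldsymbol\xi}\exp\{\ell_\pm(\boldsymbol\xi)\},$$

where $E_{\boldsymbol\xi}$ integrates over the prior with the data held fixed. The total variation distance is the expectation of $\max(0,1-Z_-/Z_+)$ under the plus mixture. It suffices to show that $\log Z_+-\log Z_-\to0$ in probability under that mixture.

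*Step 1: each cube contributes little.* Write $\ell_\pm=\sum_QH_Q^\pm$, where $H_Q^\pm$ collects the observations with $\mathbf v_i$ in the cube $Q$. Let the data come from any fixed member of the plus family. Then $E(\gamma_i\mid\mathbf X_i)=O(h^s)$.

For fixed $\boldsymbol\xi$, the variable $H_Q^\pm$ is a sum of $n$ independent terms. Each is bounded by $Ch^s$ and vanishes outside a set of predictor values of probability $O(h^d)$. The mean and the variance of the sum are therefore $O(nh^{2s+d})=O(n^{-\epsilon})$.

Moreover, $H_Q^\pm$ depends on only $2^{d-1}$ coordinates of $\boldsymbol\xi$, and it is $Cn$-Lipschitz in them. Apply Bernstein's inequality on a grid of mesh $n^{-2}$ and take a union bound. For some $c_1>0$,

$$\max_{Q,\pm}\ \sup_{\boldsymbol\xi}|H_Q^\pm(\boldsymbol\xi)|\le n^{-c_1} \tag{16}$$

with probability tending to one, uniformly over the member that generated the data. Fix data satisfying (16).

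*Step 2: only finitely many cumulants matter.* Join two cubes when they share a vertex. Under the prior, (15) applies to the variables $H_Q^\pm$, with $m+1\le3^{d-1}$, $N=O(h^{1-d})$ and $A=n^{-c_1}$.

For large $n$, the series $\sum_{j\ge1}\mathrm{cum}_j(\ell_\pm)t^j/j!$ thus converges on $|t|<2$. By analytic continuation, its exponential equals $E_{\boldsymbol\xi}e^{t\ell_\pm}$ there. Consequently, for fixed $R$,

$$\log Z_\pm=\sum_{j=1}^R\frac{\mathrm{cum}_j(\ell_\pm)}{j!}+O(h^{1-d}n^{-c_1(R+1)}). \tag{17}$$

Choose $R$ so that the remainder tends to zero.

*Step 3: those cumulants nearly agree.* For $|w|\le1$, define

$$\Psi_i(w,y)=\log\big[1-\gamma_i\psi(\tau_i/h)\{h^sw+\theta z_i\Phi(y)\}\big].$$

This function is periodic in $y$, and its derivatives of each fixed order are bounded uniformly in $i$ and $n$. Hence

$$\Psi_i(w,y)=\sum_{m\in\mathbb Z}c_{i,m}(w)e^{\mathrm imy},\qquad|\partial_w^qc_{i,m}|\le C_q(1+|m|)^{-2}.$$

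The $i$th summand of $\ell_+$ is the value of $\Psi_i$ at $w=\zeta(\mathbf v_i)$ and $y=\tau_i/a-n^\epsilon\zeta(\mathbf v_i)$. For $\ell_-$, the variable $y$ is shifted by half a period, which multiplies $c_{i,m}$ by $(-1)^m$.

Let $j\le R$. Expand $E_{\boldsymbol\xi}\ell_+^j-E_{\boldsymbol\xi}\ell_-^j$ over observations $i_1,\dots,i_j$ and frequencies $m_1,\dots,m_j$. The terms with $\sum_tm_t$ even cancel. Each remaining term has modulus

$$2\,\Big|E_{\boldsymbol\xi}\Big[\prod_{t=1}^jc_{i_t,m_t}\{\zeta(\mathbf v_{i_t})\}\,\exp\Big(-\mathrm in^\epsilon\sum_{\mathbf k}\lambda_{\mathbf k}\xi_{\mathbf k}\Big)\Big]\Big|,\qquad\lambda_{\mathbf k}=\sum_{t=1}^jm_tb_{\mathbf k}(\mathbf v_{i_t})^2. \tag{18}$$

Since $\sum_{\mathbf k}b_{\mathbf k}^2=1$, the sum $\sum_{\mathbf k}\lambda_{\mathbf k}=\sum_tm_t$ is an odd integer. At most $j2^{d-1}$ of the $\lambda_{\mathbf k}$ are nonzero, so one of them satisfies $|\lambda_{\mathbf k}|\ge(j2^{d-1})^{-1}$.

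Integrate by parts $q$ times in the corresponding $\xi_{\mathbf k}$. There are no boundary terms, because its density is smooth and compactly supported. This bounds (18) by $C_{q,R}\,n^{-\epsilon q}\prod_t(1+|m_t|)^{-2}$. Summing over frequencies and observations gives

$$|E_{\boldsymbol\xi}\ell_+^j-E_{\boldsymbol\xi}\ell_-^j|\le C_{q,R}\,n^{j-\epsilon q}\qquad\text{for every }q.$$

The first $R$ cumulants are fixed polynomials in the first $R$ moments, and the $j$th moment is $O(n^j)$. Taking $q$ large shows that the differences of these cumulants tend to zero, uniformly in the data. By (17), $\log Z_+-\log Z_-\to0$ on the event (16). ■

Lemma 10 and (12) give

$$R_n\ge c\theta=cn^{-(1+\epsilon)\alpha_3-s\epsilon}.$$

Since $\epsilon>0$ is arbitrary, this completes the proof of Theorem 5. ■

## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2):608–633, 2007.

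L. Birgé and P. Massart. Estimation of integral functionals of a density. *The Annals of Statistics*, 23(1):11–29, 1995.

X. Chen and W. Y. Gao. Semiparametric learning of integral functionals on submanifolds. arXiv preprint, 2025.

R. D. Cook and X. Yin. Dimension reduction and visualization in discriminant analysis (with discussion). *Australian & New Zealand Journal of Statistics*, 43(2):147–199, 2001.

V. Féray, P.-L. Méliot, and A. Nikeghbali. *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer, 2016.

J. L. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60(3):505–531, 1992.

J. L. Horowitz. Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory*, 9(1):1–18, 1993.

M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny. Structure adaptive approach for dimension reduction. *The Annals of Statistics*, 29(6):1537–1566, 2001.

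J. Kang and S. J. Shin. A forward approach for sufficient dimension reduction in binary classification. *Journal of Machine Learning Research*, 23:1–31, 2022.

G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *The Annals of Statistics*, 24(2):485–507, 1996.

J. Kim and D. Pollard. Cube root asymptotics. *The Annals of Statistics*, 18(1):191–219, 1990.

J. M. Krief. An integrated kernel-weighted smoothed maximum score estimator for the partially linear binary response model. *Econometric Theory*, 30(3):647–675, 2014.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1990.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

K.-C. Li. Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association*, 86(414):316–342, 1991.

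Y. Ma and L. Zhu. A semiparametric approach to dimension reduction. *Journal of the American Statistical Association*, 107(497):168–179, 2012.

E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *The Annals of Statistics*, 27(6):1808–1829, 1999.

C. F. Manski. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3(3):205–228, 1975.

W. Qiao. Nonparametric estimation of surface integrals on level sets. *Bernoulli*, 27(1):155–191, 2021.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. Institute of Mathematical Statistics, 2008.

S. J. Shin, Y. Wu, H. H. Zhang, and Y. Liu. Probability enhanced sufficient dimension reduction in binary classification. *Biometrics*, 70(3):546–555, 2014.

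S. J. Shin, Y. Wu, H. H. Zhang, and Y. Liu. Principal weighted support vector machines for sufficient dimension reduction in binary classification. *Biometrika*, 104(1):67–81, 2017.

Y. Xia, H. Tong, W. K. Li, and L.-X. Zhu. An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, 64(3):363–410, 2002.

Y. Yu, G. Wang, L. Liu, and C. Zou. Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning. arXiv:2601.10357, 2026.
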